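# Optimal Sample Reweighting for Differentially Private Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to adapt from a public source to a private target is to reweight the source sample privately and then train on it. Existing analyses either charge the source sample its Rademacher complexity or leave the error of the best reweighting unevaluated. We show that this error is governed by the quantity obtained from the Rademacher complexity by replacing random signs with the *best* signs. For every bounded loss class and every target, if a typical sample of size $2k$ can be split into two halves at discrepancy $\alpha$, then $O(Ck\log(1/\alpha))$ independent source points can be reweighted to within $O(\alpha)$ of the target. Here $C$ bounds the density ratio, and the logarithm is necessary. We then determine, up to logarithmic factors and for every bounded class, the minimax error of private reweighting. With $m$ public and $n$ private points, it is the best-sign complexity at sample size $\min(m/C,\varepsilon n)$ plus the Rademacher complexity at sample size $n$. The upper bound holds under pure privacy and the lower bound under approximate privacy.

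## 1 Introduction

An institution holding sensitive data often has access to a public sample from a related population. It can use its own records to choose weights for the public points, and release those weights with differential privacy. If the weighted sample is close to the target in *discrepancy* (Mansour et al., 2009), then anyone can use it to evaluate or train any predictor in the hypothesis set. How close can it be made?

Bassily, Cortes, Mao and Mohri (2023) privately optimize an objective derived from a learning bound of Awasthi et al. (2024), which they regard as ideal among reweighting methods. When the weight is carried by $m$ source points, that bound includes a weighted Rademacher complexity and a term of order at least $m^{-1/2}$. Other private algorithms compete with the best reweighting (Liu et al., 2021; Bassily et al., 2022), without determining how good that benchmark is.

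The question matters most under privacy. Without it, a learner with enough target data can ignore the source. With it, even thresholds cannot be learned from the target alone, and the public sample limits the accuracy however many private points are available (Alon et al., 2019).

**Contributions.** Let $\mathfrak D_k(Q)$ be the expected discrepancy between the two halves of a sample of size $2k$ from $Q$, when the split is chosen optimally. A random split would give the Rademacher complexity, up to normalization.

Our main result (Theorem 1) is that $m$ independent points from $Q$ admit nearly uniform weights whose expected discrepancy to $Q$ is at most
$$
9\,\mathfrak D_k(Q)+O\big(e^{-\Omega(m/k)}\big)\qquad\text{for every }k .
$$
The class is only assumed to be bounded, and nothing is assumed about subsets of the sample or about other distributions. Thus reweighted random points match optimally chosen equal-weight coresets, up to one necessary logarithm in the size. For VC dimension $d\ge 2$, the rate improves from $m^{-1/2}$ to $\widetilde O_d(m^{-1/2-1/(2d)})$. Theorem 5 attains the bound privately under distribution shift.

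Theorem 6 gives the complete minimax rate of private reweighting for every bounded class:
$$
\widetilde\Theta\big(\mathfrak D^*_{\min(m/C,\ \varepsilon n)}+\mathfrak R^*_n\big),
$$
where $\mathfrak D^*$ and $\mathfrak R^*$ are the worst-case best-sign and random-sign complexities. The same function determines the cost of a finite source and the cost of privacy.

**Related work.** Combinatorial discrepancy is the classical route to coresets, and Karnin and Liberty (2019) present it as a best-sign analogue of Rademacher complexity. Those constructions select points from a much larger set. We must use the points that were drawn.

Faster rates for reweighted independent points are known for kernel classes (Bach, 2017; Hayakawa et al., 2022) and Sobolev classes (Krieg and Sonnleitner, 2024). For boxes, Dwivedi et al. (2019) reduce the discrepancy of a random sample by thinning it, and Smirnov and Vershynin (2026) by moving a few points. These are the closest results to Theorem 1. Each uses the structure of its class, and we know of no earlier distribution-dependent result of this kind for arbitrary classes.

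Muthukrishnan and Nikolov (2012) connected hereditary discrepancy with private query release on finite domains. Fitzsimons (2026) and Zou (2026) obtained the sharp square-root rate under pure privacy for finite workloads and domains. Our logarithmic factors are larger, but Theorem 6 gives the rate of each individual class on an arbitrary domain. Its algorithm combines small synthetic databases (Blum et al., 2008) with refinement across scales, an idea also used by Błasiok et al. (2019).

The proofs use sequential couplings in the style of Marton (1986), offset symmetrization (Liang et al., 2015), and partial colorings (Beck, 1981).

Section 2 fixes notation. Section 3 presents the main theorem, and Sections 4 and 5 give the two private algorithms. Proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal Z=\mathcal X\times\mathcal Y$, and let $\mathcal G=\{(x,y)\mapsto\ell(h(x),y):h\in\mathcal H\}$ be a loss class with values in $[0,1]$. We take $\mathcal G$ countable to avoid measurability questions. We write $\mu(g)=\int g\,d\mu$. The letter $c$ and the notation $O(\cdot)$ refer to universal constants.

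**Learning scenario.** The learner receives a public sample $S=(z_1,\dots,z_m)\sim P^m$ and an independent private sample from $Q^n$, with empirical measure $\widehat Q$. It returns weights $\hat q$ in the simplex $\Delta_m$. A vector $q\in\mathbb R^m$ is identified with the measure $\sum_jq_j\delta_{z_j}$.

The learner is $(\varepsilon,\delta)$-differentially private if, for every $S$, replacing one private point changes the probability $p$ of any output event to at most $e^\varepsilon p+\delta$. We write $Q\le CP$ when $dQ/dP\le C$.

**Discrepancy.** For a signed measure $\mu$, let $\|\mu\|=\sup_{g\in\mathcal G}|\mu(g)|$. The labeled discrepancy is $\operatorname{dis}(\mu,\nu)=\|\mu-\nu\|$. A minimizer of the $q$-weighted loss has excess target risk at most $2\operatorname{dis}(q,Q)$.

Let $\mathcal F$ be the convex hull of $\mathcal G\cup-\mathcal G$. Then $\|\mu\|=\sup_{f\in\mathcal F}\mu(f)$. Each $f\in\mathcal F$ satisfies $|f|\le1$ and $\sup f-\inf f\le1$.

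**Best and random signs.** For a sequence $V$ of even length, let
$$
\operatorname{bal}(V)=\min\Big\{\Big\|\sum_i\sigma_i\delta_{V_i}\Big\|:\ \sigma_i=\pm1,\ \sum_i\sigma_i=0\Big\}.
$$
The *halving discrepancy* and its worst-case version are
$$
\mathfrak D_k(Q)=\frac1k\,\mathbb E_{V\sim Q^{2k}}\operatorname{bal}(V),\qquad
\mathfrak D_k^*=\frac1k\sup_{|V|\le2k}\operatorname{bal}(V).
$$
For independent uniform signs $\tau_i$, consider
$$
\frac1n\,\mathbb E_\tau\Big\|\sum_{i=1}^n\tau_i(\delta_{z_i}-\delta_{z_i'})\Big\|.
$$
We write $\mathfrak R_n(Q)$ for its mean over independent points from $Q$, and $\mathfrak R_n^*$ for its supremum over all points. Clearly $\mathfrak D_n(Q)\le\mathfrak R_n(Q)$. Symmetrization gives $\mathbb E\|\widehat Q-Q\|\le\mathfrak R_n(Q)$.

## 3 The error of the best reweighting

We begin without shift. Let $\Delta_m^\eta=\{q\in\Delta_m:\ |mq_j-1|\le\eta\text{ for all }j\}$.

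**Theorem 1.** *For every class $\mathcal G$, distribution $Q$, integers $m,k\ge1$ and $\eta\in(0,1]$, a sample $S\sim Q^m$ satisfies*
$$
\mathbb E\min_{q\in\Delta_m^\eta}\operatorname{dis}(q,Q)\ \le\ 9\,\mathfrak D_k(Q)+c\,e^{-\eta^2m/(ck)}.
$$

The minimum on the left is the usual convex problem of discrepancy minimization. The optimal signs appear only in the analysis.

The hypothesis supplies a single good signing of a typical sample, and we have no control over that signing. The conclusion requires a good vector close to a *random* signing, the one that separates the sample from an independent copy. The first lemma bridges this gap weakly. Signings of different subsamples have different supports, so together they have high entropy, and entropy can be converted into correlation with random signs.

**Lemma 2.** *Let $N=4k$ and $z\in\mathcal Z^N$. Let $I$ contain one uniformly random index from each of the pairs $\{1,2\},\dots,\{N-1,N\}$, chosen independently. There is a map $\xi(z,\cdot):\{\pm1\}^N\to[-1,1]^N$, whose coordinates sum to zero, such that for uniform $\tau$,*
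$$
\mathbb E[\xi_i(z,\tau)\mid\tau_i]=\frac{\tau_i}{12}\quad\text{for every }i,\qquad
\mathbb E\Big\|\sum_i\xi_i(z,\tau)\delta_{z_i}\Big\|\le\mathbb E\operatorname{bal}(z_I).
$$

Averaging over subsamples turns this weak correlation into near equality.

**Lemma 3.** *Let $m\ge4k$, let $S\sim Q^m$, and let $\tau\in\{\pm1\}^m$ be uniform and independent of $S$. There is a vector $y=y(S,\tau)\in[-12,12]^m$ with $\sum_jy_j=0$ such that, for all $j$ and $\lambda>0$,*
$$
\mathbb E\|y\|\le3m\,\mathfrak D_k(Q),\qquad
\mathbb P(|y_j-\tau_j|>\lambda)\le2e^{-\lambda^2m/(2304k)}.
$$

Theorem 1 follows by duality. Rejection sampling then extends it to shifted sources.

**Corollary 4.** *Let $S\sim P^m$. For every target $Q$, every distribution $Q'\le CP$ and every $k\ge1$,*
$$
\mathbb E\min_{q\in\Delta_m}\operatorname{dis}(q,Q)\le\operatorname{dis}(Q,Q')+9\,\mathfrak D_k(Q')+c\,e^{-m/(cCk)}.
$$

**Optimality.** Take thresholds and the uniform distribution on $[0,1]$. Alternating signs give $\mathfrak D_k(Q)=1/k$, so Theorem 1 yields $O((\log m)/m)$. Every reweighting has error at least half the largest gap in the sample, whose mean has order $(\log m)/m$. The logarithmic oversampling is therefore necessary. Appendix D gives a two-sided version for each fixed $Q$.

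**Examples.** Known discrepancy bounds now become reweighting bounds.

- For the zero-one loss and VC dimension $d\ge2$, the bound of Matoušek (1995) gives $\mathfrak D_k^*=O_d(k^{-1/2-1/(2d)})$. To balance the signs, add the whole space to the set system and flip the surplus signs.
- For halfspaces in $\mathbb R^d$ with $d\ge2$, the same upper bound holds and is tight (Alexander, 1990).
- For the squared loss with norm-bounded data and linear predictors in $\mathbb R^d$, $\mathfrak D_k^*=O(d/k)$, with a constant depending on the norm bounds. The loss is linear in $(x,y)(x,y)^\top$, and any vectors of length at most one in $\mathbb R^D$ have a signed sum of length at most $\sqrt D$. Apply this to differences of paired points.

## 4 Private adaptation with distribution-dependent guarantees

Our first algorithm applies the exponential mechanism (McSherry and Talwar, 2007) to the weights.

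> **Algorithm 1.** Draw $\hat q\in\Delta_m$ with density proportional to $\exp\big(-\frac{\varepsilon n}{2}\operatorname{dis}(q,\widehat Q)\big)$. Return $\hat q$.

This density is log-concave whether or not the loss is convex. The algorithm needs no information about the shift.

**Theorem 5.** *Algorithm 1 is $(\varepsilon,0)$-differentially private. For all $P$ and $Q$,*
$$
\mathbb E\operatorname{dis}(\hat q,Q)\le\inf_{C,\,k,\;Q'\le CP}\Big\{\operatorname{dis}(Q,Q')+9\,\mathfrak D_k(Q')+c\,e^{-m/(cCk)}\Big\}+2\mathfrak R_n(Q)+\frac{2m}{\varepsilon n}.
$$

The choice $Q'=P$ gives a bound in terms of the usual discrepancy $\operatorname{dis}(P,Q)$. When $Q\le CP$, the choice $Q'=Q$ removes that term. In both cases the source is charged its halving discrepancy.

## 5 Private adaptation: minimax rates

The privacy term in Theorem 5 can be improved. In this section we shift and rescale the functions of $\mathcal G$, assumed not all constant, so that they take values in $[0,1]$ and $\sup_{z,z'}\|\delta_z-\delta_{z'}\|=1$. Then
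$$
k\mathfrak D_k^*\text{ is nondecreasing in }k,\qquad \mathfrak D_k^*\ge\frac1k,\qquad \mathfrak R_n^*\ge\frac1{\sqrt{2n}}. \tag{1}
$$
The last bound follows by repeating one pair and applying Khintchine's inequality. Define
$$
\mathsf M=\inf_{\text{algorithms}}\ \sup_{Q\le CP}\ \mathbb E\operatorname{dis}(\hat q,Q),
$$
where the infimum is over $(\varepsilon,\delta)$-private algorithms with output in $\Delta_m$.

**Theorem 6.** *Let $0\le\delta\le\varepsilon\le1$, $C\ge2$ and $n\ge2$. Suppose that $K=\lfloor\min(m/C,\varepsilon n)\rfloor\ge1$, and put $L=\log_2(2mn)$. For every class $\mathcal G$,*
$$
c^{-1}\big(L^{-2}\,\mathfrak D_K^*+\mathfrak R_n^*\big)\ \le\ \mathsf M\ \le\ c\big(L^5\,\mathfrak D_K^*+L^{3/2}\,\mathfrak R_n^*\big).
$$

For halfspaces in fixed dimension $d\ge2$, for example,
$$
\mathsf M=\widetilde\Theta\Big(\min(m/C,\varepsilon n)^{-\frac12-\frac1{2d}}+n^{-\frac12}\Big).
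$$

**Design of the algorithm.** We approximate the target in stages, halving the mass of the residual at each stage. A smaller residual must be located more precisely, but it can be described with fewer points. These two effects cancel in the exponential mechanism.

Private points need not resemble any public point, so we clip each test function to its range on $S$. For $f\in\mathcal F$, let
$$
\underline f=\min_jf(z_j),\qquad \overline f=\max_jf(z_j),\qquad \omega(f)=\overline f-\underline f,
$$
and let $[f]$ be $f$ clipped to $[\underline f,\overline f]$.

If $K<24L^3$, the upper bound in Theorem 6 is trivial by (1). Otherwise, let $k=2^T$ be the largest power of two not exceeding $K/(12L^3)$, and set
$$
\theta=c_1\big(L\,\mathfrak D_k^*+\sqrt L\,\mathfrak R_n^*\big)
$$
for a sufficiently large universal constant $c_1$. For $y\in\mathbb R^m$ with coordinates summing to one, define
$$
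F_t(y)=\sup_{f\in\mathcal F:\ \omega(f)>0}\frac{\big(\widehat Q([f])-y(f)-(3t-1)\theta\big)_+}{\omega(f)}.
$$
An empty supremum is zero. The score is finite, since it is at most $1+\|y\|_1$.

> **Algorithm 2.**
> 1. Let $y_0$ be uniform on $S$.
> 2. For $t=1,\dots,T$, put $j_t=2^{1-t}k$. Among the vectors
> $$y=y_{t-1}+\frac1k\sum_{i=1}^{j_t}(e_{a_i}-e_{b_i}),\qquad a_i,b_i\in[m],$$
> draw $y_t$ with probability proportional to $\exp\big(-\varepsilon nF_t(y)/(2T)\big)$.
> 3. Return a minimizer $\hat q$ of $\|q-y_T\|$ over $\Delta_m$.

The analysis uses two lemmas.

**Lemma 7.** *If $Q\le CP$, then with probability $1-O(1/k)$ there is $q^*\in\Delta_m$ such that $\|q^*-Q\|\le\theta$ and $|\widehat Q([f])-q^*(f)|\le\theta$ for all $f\in\mathcal F$.*

**Lemma 8.** *For every $a\in\Delta_m$ and every power of two $j\le k$, there are indices $a_1,\dots,a_j$ with $\big\|\frac jka-\frac1k\sum_{i=1}^je_{a_i}\big\|\le\theta/2$.*

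## 6 Conclusion

The error of reweighting a source sample is controlled by the best signs on a typical target sample. In the worst case, the same complexity determines both the number of source points required and the cost of privacy.

The logarithms in Theorem 6 are not optimized, and Algorithm 2 does not run in polynomial time. The lower bound concerns the discrepancy of the weights, which is a guarantee for all hypotheses at once. Learning a single predictor can require fewer public points (Alon et al., 2019).

## Appendix A. Proofs of Section 3

Entropies are in bits, and $H_2$ is the binary entropy function.

### A.1 Proof of Lemma 2

Choose an optimal balanced signing of $z_I$, extend it by zero outside $I$, and multiply it by an independent uniform sign. Call the result $x\in\{-1,0,1\}^N$. Then
$$
\sum_ix_i=0,\qquad \mathbb Ex_i=0,\qquad \mathbb E\Big\|\sum_ix_i\delta_{z_i}\Big\|=\mathbb E\operatorname{bal}(z_I).
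$$
For $U\subseteq[N]$, the restriction $x_U$ reveals which index was chosen in every pair meeting $U$. Hence
$$
H(x_U)\ge|U|/2. \tag{2}
$$

*Correlation on a weighted average.* Fix a probability vector $w$ on $[N]$. Relabel the coordinates so that $w_1\ge\dots\ge w_N$, and put $w_{N+1}=0$. The chain rule, summation by parts and (2) give
$$
\sum_iw_iH(x_i\mid x_{<i})=\sum_t(w_t-w_{t+1})H(x_{\le t})\ge\frac12 .
$$

Generate $x$ sequentially from independent uniform variables $U_i\in[0,1]$, taking $x_i$ to be the $U_i$-quantile of its conditional law given $x_{<i}$. Let $a_i$ be the $\frac12$-quantile of that law, and set
$$
\tau_i=\operatorname{sign}(U_i-\tfrac12),\qquad p_i=\mathbb P(x_i\ne a_i).
$$
The vector $\tau$ is uniform, $\tau_i$ is independent of $a_i$, and $\tau_i(x_i-a_i)=|x_i-a_i|$. Therefore
$$
\mathbb E[\tau_ix_i]=\mathbb E|x_i-a_i|\ge p_i .
$$

Fano's inequality on three symbols gives $H(x_i\mid x_{<i})\le H_2(p_i)+p_i$. By concavity, $\bar p=\sum_iw_ip_i$ satisfies $H_2(\bar p)+\bar p\ge\frac12$. This function increases on $[0,\frac12]$, and its value at $\frac1{12}$ is less than $0.498$. Thus $\bar p\ge\frac1{12}$, and
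$$
\sum_iw_i\,\mathbb E[\tau_ix_i]\ge\frac1{12}.
$$

*Correlation in every coordinate.* The couplings of the law of $x$ with the uniform law on $\{\pm1\}^N$ form a compact convex set. The last sum is bilinear in $w$ and the coupling. By the minimax theorem, a single coupling has $\rho_i:=\mathbb E[\tau_ix_i]\ge\frac1{12}$ for all $i$.

Flip each $\tau_i$ independently with probability $\frac12\big(1-\frac1{12\rho_i}\big)$. The signs remain uniform, and every correlation becomes exactly $\frac1{12}$. Since $\mathbb Ex_i=0$, we get $\mathbb E[x_i\mid\tau_i]=\tau_i/12$.

Set $\xi(z,\tau)=\mathbb E[x\mid\tau]$. Jensen's inequality gives the norm bound. With ties between signings broken in a fixed order, only finitely many laws of $x$ arise as $z$ varies. Fixing one coupling for each makes $\xi$ measurable. ∎

### A.2 Proof of Lemma 3

Let $N=4k$, and let $\pi:[N]\to[m]$ be a uniformly random injection. Define
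$$
y=\frac{12m}{N}\,\mathbb E_\pi\sum_{i=1}^N\xi_i(z_\pi,\tau_\pi)\,e_{\pi(i)}.
$$
Its coordinates sum to zero. For fixed $\pi$, the points $z_\pi$ are independent draws from $Q$ and the signs $\tau_\pi$ are uniform. Lemma 2 therefore gives
$$
\mathbb E\|y\|\le\frac{12m}{N}\,k\,\mathfrak D_k(Q)=3m\,\mathfrak D_k(Q).
$$

Since $\mathbb P(\pi(i)=j)=1/m$,
$$
\frac{y_j}{12}=\frac1N\sum_{i=1}^N\mathbb E_\pi\big[\xi_i(z_\pi,\tau_\pi)\mid\pi(i)=j\big]\in[-1,1].
$$
Condition on $(z_j,\tau_j)$. This expression is then a U-statistic of order $N-1$ in the other $m-1$ independent pairs $(z_l,\tau_l)$. Its kernel takes values in $[-1,1]$, and its mean is $\tau_j/12$ by Lemma 2.

Hoeffding's inequality for U-statistics (Hoeffding, 1963, Section 5) bounds the probability of a deviation larger than $t$ by $2e^{-rt^2/2}$, where
$$
r=\Big\lfloor\frac{m-1}{N-1}\Big\rfloor\ge\frac m{8k}.
$$
Take $t=\lambda/12$. ∎

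### A.3 Proof of Theorem 1

The claim is trivial for $m<4k$ once $c$ is large, so assume $m\ge4k$. Let $\widehat S$ be the uniform measure on $S$, and let
$$
\mathcal U=\{f-a:\ f\in\mathcal F,\ |a|\le1\}.
$$

If $a$ is a median of $f$ on $S$, then
$$
\max_{q\in\Delta_m^\eta}q(f)=\widehat S(f)+\eta\,\widehat S(|f-a|).
$$
The maximum is attained by raising the weights above the median and lowering those below it. The minimax theorem now gives
$$
W:=\min_{q\in\Delta_m^\eta}\|Q-q\|\le\sup_{u\in\mathcal U}\big[Q(u)-\widehat S(u)-\eta\,\widehat S(|u|)\big].
$$

Put $\kappa=\eta/2$ and $\phi(t)=t+\kappa|t|$. The bracket equals
$$
(Q-\widehat S)(\phi\circ u)-\kappa\,(Q+\widehat S)(|u|).
$$
Replace $Q$ by an independent empirical measure of size $m$, using Jensen's inequality. Exchanging corresponding points of the two samples leaves the second term unchanged. We may therefore introduce random signs in the first term and split the supremum, obtaining
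$$
\mathbb EW\le\frac2m\,\mathbb E\sup_{u\in\mathcal U}\sum_j\big[\tau_j\phi(u(z_j))-\kappa|u(z_j)|\big].
$$

The contraction inequality with an offset (Meir and Zhang, 2003) states that, for a $\Lambda$-Lipschitz function $\phi$ and any functional $b$,
$$
\mathbb E\sup_u\Big[b(u)+\sum_j\tau_j\phi(u_j)\Big]\le\mathbb E\sup_u\Big[b(u)+\Lambda\sum_j\tau_ju_j\Big].
$$
Here $\Lambda=1+\kappa\le\frac32$. With $\lambda=\kappa/(1+\kappa)\ge\eta/3$, it follows that
$$
\mathbb EW\le\frac3m\,\mathbb E\sup_{u\in\mathcal U}\sum_j\big[\tau_ju(z_j)-\lambda|u(z_j)|\big]. \tag{3}
$$

Take $y$ from Lemma 3. Its coordinates sum to zero, so $y(u)\le\|y\|$ for every $u\in\mathcal U$. Also $|u|\le2$ and $|\tau_j-y_j|\le13$. The sum in (3) is thus at most
$$
\|y\|+\sum_j\big(|\tau_j-y_j|-\lambda\big)|u(z_j)|\le\|y\|+26\sum_j\mathbf 1\{|\tau_j-y_j|>\lambda\}.
$$
Taking expectations gives
$$
\mathbb EW\le9\,\mathfrak D_k(Q)+156\,e^{-\eta^2m/(20736k)}.\qquad∎
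$$

### A.4 Proof of Corollary 4

Mark each $z_j$ independently with probability $C^{-1}\frac{dQ'}{dP}(z_j)$. The number $M$ of marked points is binomial with parameters $m$ and $1/C$. Given $M$, these points are independent draws from $Q'$.

Apply Theorem 1 to them with $\eta=1$, and give the other points weight zero. If $M=0$, any weights satisfy the resulting bound. Finally,
$$
\mathbb Ee^{-M/(ck)}=\Big(1-\frac{1-e^{-1/(ck)}}C\Big)^m\le e^{-m/(2cCk)}.
$$
The triangle inequality completes the proof. ∎

## Appendix B. Proof of Theorem 5

Replacing a private point changes $\operatorname{dis}(q,\widehat Q)$ by at most $1/n$. Privacy follows from the exponential mechanism.

We use a standard estimate (cf. Kalai and Vempala, 2006). Let $F$ be convex on a convex body $B\subset\mathbb R^d$, with minimum $F(0)=0$. Put $Z(\beta)=\int_Be^{-\beta F}$. Then
$$
\beta^dZ(\beta)=\int_{\beta B}e^{-\beta F(v/\beta)}\,dv
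$$
is nondecreasing in $\beta$, because the domain grows and $\beta F(v/\beta)$ is nonincreasing. Differentiating its logarithm shows that $\mathbb EF\le d/\beta$ under the density proportional to $e^{-\beta F}$.

With $d=m-1$ and $\beta=\varepsilon n/2$, this gives
$$
\mathbb E\operatorname{dis}(\hat q,\widehat Q)\le\mathbb E\min_q\operatorname{dis}(q,\widehat Q)+\frac{2m}{\varepsilon n}.
$$
Replacing $\widehat Q$ by $Q$ on both sides costs at most $2\mathfrak R_n(Q)$. Apply Corollary 4. ∎

## Appendix C. Proofs of Section 5

In C.1–C.3, $k=2^T$ is the parameter of Algorithm 2 and $\alpha=\mathfrak D_k^*$. Thus $k\alpha\ge1$ and $T\le L$.

### C.1 Proof of Lemma 7

A class $\gamma$-shatters points $v_l$ if there are levels $r_l$ such that, for every sign vector $\sigma$, some function $u$ in the class satisfies $\sigma_l(u(v_l)-r_l)\ge\gamma$ for all $l$. Let $\operatorname{fat}_\gamma$ be the largest number of such points.

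We use the margin bound of Shawe-Taylor et al. (1998) in the following form. There is a universal $c_2\ge1$ such that, for every real-valued class $\mathcal V$ and $\gamma>0$, the following holds with probability at least $1-\beta$ over $M\ge2$ independent points from $Q$. Every $u\in\mathcal V$ that is at most $-\gamma$ on the sample satisfies
$$
Q(u>0)\le\frac{c_2}M\Big(\operatorname{fat}_{\gamma/c_2}(\mathcal V)\log^2M+\log\frac M\beta\Big). \tag{4}
$$

Take $\mathcal V=\{f-a:f\in\mathcal F,\ a\in\mathbb R\}$. Suppose that it $\gamma$-shatters $2i$ points, with $i\le k$. For a balanced signing $\sigma$, subtract the functions realizing $\sigma$ and $-\sigma$. Constants cancel against $\sigma$, so $\|\sum_l\sigma_l\delta_{v_l}\|\ge2i\gamma$. Thus $2i\gamma\le k\alpha$. For $\alpha\le\gamma\le1$ this rules out $i=k$, and hence
$$
\operatorname{fat}_\gamma(\mathcal V)\le1+k\alpha/\gamma\le2k\alpha/\gamma.
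$$

Mark source points as in A.4, with $Q'=Q$. Except with probability $e^{-m/(8C)}\le1/k$, there are at least $M=\lceil m/(2C)\rceil\ge6L^3k$ marked points. Apply (4) to the first $M$ of them, with $\beta=1/(kL)$, at each dyadic $\gamma\in[c_2\alpha,1]$. There are $O(L)$ such scales. Taking $u=f-\overline f-\gamma$ gives, simultaneously for all $f$ and these scales,
$$
Q(f-\overline f>\gamma)=O\Big(\frac{\alpha}{\gamma L}\Big).
$$
Integrate the tail over the dyadic scales, bounding it by one below the smallest scale. This yields $Q((f-\overline f)_+)=O(\alpha)$. Since $\mathcal F$ is symmetric,
$$
\sup_f|Q([f])-Q(f)|=O(\alpha).
$$
By the minimax theorem, we also have
$$
\min_{q\in\Delta_m}\|q-Q\|=\sup_f\big(Q(f)-\overline f\big)=O(\alpha).
$$
Let $q^*$ attain this minimum.

Finally, $[f]=\underline f+(f-\underline f)_+-(f-\overline f)_+$, so
$$
\sup_f\big|(\widehat Q-Q)([f])\big|\le2\sup_{f,\ |a|\le1}\big|(\widehat Q-Q)((f-a)_+)\big|.
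$$
Symmetrization and contraction bound the mean of the right side by $O(\mathfrak R_n^*+n^{-1/2})$. McDiarmid's inequality adds $O(\sqrt{L/n})$, except with probability $1/k$. By (1), the total is $O(\sqrt L\,\mathfrak R_n^*)$. Combining the three estimates proves the lemma when $c_1$ is large enough. ∎

### C.2 Proof of Lemma 8

Let $J=\lceil\log_2m\rceil\le L$. Round $a$ to the empirical measure of a multiset of $j2^J$ source points. The error is at most $m/(j2^J)\le1/j$.

Halve this multiset $J$ times, each time keeping one side of an optimal balanced signing. A multiset of size $2i$, with $i$ a power of two, has $\operatorname{bal}\le\max(i,k)\alpha$. For $i\le k$ this is the definition of $\alpha$, and for $i>k$ we split it into groups of size $2k$.

Since $i\ge j$ throughout, each halving moves the empirical measure by at most
$$
\frac{\max(i,k)\alpha}{2i}\le\frac{k\alpha}{2j}.
$$
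After multiplication by $j/k$, the total error is at most $1/k+J\alpha/2\le\theta/2$. ∎

### C.3 Proof of the upper bound in Theorem 6

*Privacy.* Replacing a private point changes $\widehat Q([f])$ by at most $\omega(f)/n$. Each $F_t$ therefore has sensitivity at most $1/n$. Each stage is $(\varepsilon/T,0)$-private, and the stages compose to $(\varepsilon,0)$.

*Accuracy.* Fix samples for which the event of Lemma 7 holds. We prove by induction that, with high probability,
$$
(q^*-y_t)(f)\le3t\theta+2^{-t}\omega(f)\qquad\text{for all }f\in\mathcal F. \tag{5}
$$
This holds at $t=0$, since $q^*$ and $y_0$ are probability vectors.

Suppose it holds at $t-1$. We have $\omega(f)=\max_{a,b\in\Delta_m}(a-b)(f)$, so the minimax theorem gives $a,b\in\Delta_m$ with
$$
\|q^*-y_{t-1}-2^{1-t}(a-b)\|\le3(t-1)\theta.
$$
Apply Lemma 8 to $a$ and $b$ with $j=j_t$. Some candidate $y$ then has $\|q^*-y\|\le(3t-2)\theta$, and Lemma 7 implies $F_t(y)=0$.

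There are at most $m^{2j_t}$ candidates, and $\varepsilon n\ge12L^3k$. Hence
$$
\mathbb P\big(F_t(y_t)>2^{-t}\big)\le\exp\Big(2^{-t}\Big[4k\ln m-\frac{\varepsilon n}{2T}\Big]\Big)\le e^{-2L}.
$$
If $F_t(y_t)\le2^{-t}$, Lemma 7 gives (5) whenever $\omega(f)>0$. When $\omega(f)=0$, the left side of (5) is zero because both vectors sum to one.

At $t=T$, (5) gives $\|q^*-y_T\|\le3T\theta+1/k$. The final projection at most doubles this distance, so $\|\hat q-Q\|=O(L\theta)$. The total failure probability is $O(1/k)=O(\alpha)$, and the error never exceeds one. Finally, (1) gives $\alpha\le(K/k)\mathfrak D_K^*=O(L^3\mathfrak D_K^*)$. ∎

### C.4 Proof of the lower bound in Theorem 6

Fix an algorithm with worst-case expected error $w$, and fix a point $z_0$. The integer $k$ is chosen anew in each part below. Given $j\le k$ pairs $(z_i^+,z_i^-)$ and signs $s\in\{\pm1\}^j$, define
$$
Q_s=\Big(1-\frac jk\Big)\delta_{z_0}+\frac1k\sum_{i=1}^j\delta_{z_i^{s_i}}.
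$$
If points coincide, we keep track of the index from which each draw came.

**Claim.** *Suppose that for every such family of pairs there is a random measure $Y$, jointly distributed with a uniform $s$, such that:*

1. *$\mathbb E\|Y-Q_s\|\le w'$;*
2. *every randomized guess of $s$ from $Y$ is wrong in at least $j/4$ coordinates on average.*

*Then $\mathfrak D_k^*\le4Rw'$, where $R=\lceil4\ln(2k)\rceil$.*

*Proof.* Draw $s'$ independently from the conditional law of $s$ given $Y$. Then $\mathbb E\|Q_s-Q_{s'}\|\le2w'$, and
$$
k(Q_s-Q_{s'})=\sum_{i:\,s_i\ne s_i'}s_i\big(\delta_{z_i^+}-\delta_{z_i^-}\big).
$$
This signs at least a quarter of the pairs on average, at expected cost at most $2kw'$. Repeat on the remaining pairs, for $R$ rounds in total. At most $k(3/4)^R\le\frac12$ pairs remain on average, and each can be signed at cost at most one.

Every sequence of even length at most $2k$ can be paired, so $k\mathfrak D_k^*\le2Rkw'+\frac12$. Since $k\mathfrak D_k^*\ge1$, the claim follows. ∎

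*The privacy term.* Let $k=\lceil4\varepsilon n\rceil$ and $P=\mathbb E_sQ_s$. Then $Q_s\le2P$, and the source sample is independent of $s$. Let $Y$ be the output measure.

Replacing one record changes the law of $Y$ by at most $1-e^{-\varepsilon}+\delta\le2\varepsilon$ in total variation. Under the natural coupling, flipping $s_i$ changes $n/k$ private records on average. The laws of $Y$ given $s_i=1$ and $s_i=-1$ are therefore within $2\varepsilon n/k\le\frac12$. Every guess of $s_i$ is wrong with probability at least $\frac14$.

The claim and (1) give $\mathfrak D^*_{\lfloor\varepsilon n\rfloor}=O(Lw)$.

*The source term.* Put $m'=m/C\ge1$ and $k=\lceil Am'\log_2(2m')\rceil$, for a large universal constant $A$. Use the source
$$
P_s=\frac1CQ_s+\Big(1-\frac1C\Big)\delta_{z_0}.
$$
Each of the $2j$ indexed atoms appears in $S$ with probability at most $p=m'/k$. Round the total output weight of each down to a multiple of $k^{-3}$, and move the excess to $z_0$. The resulting measure $Y$ has expected error at most $w+k^{-2}$.

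An atom that does not appear in $S$ has weight zero. Therefore
$$
H(Y)\le2j\big(H_2(p)+3p\log_2k\big)\le j/8
$$
for $A$ large enough, and $H(s\mid Y)\ge7j/8$. By Fano's inequality and concavity, the average error rate $\bar e$ of any guess satisfies $H_2(\bar e)\ge\frac78>H_2(\frac14)$. Hence $\bar e\ge\frac14$.

The claim gives $\mathfrak D_k^*\le4R(w+k^{-2})$. For $A$ large, $4Rk^{-2}\le1/(2k)\le\mathfrak D_k^*/2$, so $\mathfrak D_k^*\le8Rw$. By (1), $\mathfrak D^*_{\lfloor m/C\rfloor}=O(L^2w)$. This part applies even to an algorithm that knows $Q$.

*The sampling term.* Let $j=k=n$ and $P=\mathbb E_sQ_s$. With $v_i=\delta_{z_i^+}-\delta_{z_i^-}$,
$$
Q_s=P+\frac1{2n}\sum_is_iv_i.
$$
Let $U$ be the set of indices absent from the private sample. It is independent of $s$, and $\mathbb P(i\in U)=(1-1/n)^n\ge\frac14$.

Given the indexed samples, the signs on $U$ are uniform. For a symmetric random measure $X$, every fixed $\mu$ satisfies $\mathbb E\|X-\mu\|\ge\mathbb E\|X\|$. Applying this conditionally, and then Jensen's inequality over $U$, gives
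$$
w\ge\frac1{2n}\,\mathbb E\Big\|\sum_{i\in U}s_iv_i\Big\|\ge\frac1{8n}\,\mathbb E\Big\|\sum_is_iv_i\Big\|.
$$
Taking the supremum over pairs yields $w\ge\mathfrak R_n^*/8$. The three estimates prove the lower bound. ∎

## Appendix D. Extensions

**A two-sided bound for each distribution.** Define $\widetilde{\mathfrak D}_k(Q)\le\mathfrak D_k(Q)$ by allowing real coefficients with $\frac12\le|\sigma_i|\le\frac32$ and $\sum_i\sigma_i=0$. Let $W_m(Q)$ be the left side of Theorem 1 with $\eta=\frac12$. For every $\mathcal G$ and $Q$,
$$
\tfrac12\,\widetilde{\mathfrak D}_m(Q)\ \le\ W_m(Q)\ \le\ c\,\inf_k\big(\widetilde{\mathfrak D}_k(Q)+e^{-m/(ck)}\big).
$$

For the first inequality, take optimal weights $q,q'$ for two independent samples and use the coefficients $m(q,-q')$.

For the second, let $x$ in A.1 have real coefficients. Apply the sequential construction to $\operatorname{sign}(x)$, and then draw $x$ given its sign vector. Given the first $i$ signs, $x_i$ is independent of $U_i$. Its conditional mean increases with $\operatorname{sign}(x_i)$, with gaps of at least $\frac12$. Hence $\mathbb E[\tau_ix_i]\ge p_i/2$.

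Lemma 2 thus holds with $\frac1{24}$ in place of $\frac1{12}$ and with range $[-\frac32,\frac32]$. Using nearly optimal rational coefficients leaves countably many laws of $x$, which preserves measurability. Only constants change in A.2 and A.3.

**Deleting points instead of weighting them.** Use the normalization of Section 5, and let $m\ge4$. Given $q\in\Delta_m^\eta$, the vector $mq/(1+\eta)$ lies in $[0,1]^m$.

Round it one binary digit at a time, as in Lovász et al. (1986), after an arbitrarily fine dyadic approximation. At digit $t$, use an optimal balanced signing of the coordinates where that digit is one, treating one coordinate separately if their number is odd. This changes the vector by at most $2^{-t}(m\mathfrak D_m^*+1)$ in norm, and its total mass by at most $2^{-t}$.

The resulting zero-one vector omits at most $\eta m+1$ points, and the uniform measure on the rest is within $O(\mathfrak D_m^*)$ of $q$. For every class, deleting that many points from $S\sim Q^m$ therefore achieves expected discrepancy
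$$
O\big(\mathfrak D_k(Q)+\mathfrak D_m^*+e^{-\eta^2m/(ck)}\big)\qquad\text{for every }k.
$$
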